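# Optimistic Nash Q-Learning Has Linear Regret in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. gave a model-free algorithm for zero-sum Markov games that drives the gap between its upper and lower value estimates to zero at the rate of the best model-based algorithm. Model-based algorithms also have low regret, meaning that the policies they play are near equilibrium. We show that this stronger guarantee is out of reach for optimistic Q-learning. Every learner that updates locally, acts optimistically, keeps valid confidence bounds and obeys the usual gap recursion has regret at least $HK/6$ in some turn-based game with six states per step. Here $H$ is the horizon and $K$ is the number of episodes, both sufficiently large. No choice of bonus, variance reduction or equilibrium oracle within this class helps. The same mechanism affects the output of Feng et al.: in one fixed three-step game, their certified policies have duality gap at least $0.3$ for all large $K$. Their main theorem therefore fails as stated, although a different output rule repairs the faulty step. Finally, we show that the obstacle is optimistic play rather than limited memory. A model-free learner that sometimes plays safely has $\widetilde O(\mathrm{poly}(H)\sqrt{SABK})$ regret.

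## 1 Introduction

A self-play algorithm for a zero-sum Markov game can be judged by the policies it outputs or by the policies it plays. The first criterion gives sample complexity. The second gives regret, the sum of the duality gaps of the played policies.

Consider games with horizon $H$, $S$ states, and $A$ and $B$ actions. The model-based algorithm Nash-VI meets both criteria. Up to lower-order terms, it has sample complexity $\widetilde O(H^3SAB/\epsilon^2)$ and regret $\widetilde O(\sqrt{H^3SABK})$ [14]. With a single agent, Q-learning with reference-advantage decomposition also meets both [17].

Feng, Yin, Wang, Yang and Liang [7] carried reference-advantage decomposition over to games. They observed that the estimates $\overline V^k$ and $\underline V^k$ are no longer monotone in the episode index $k$, and they handled this by using the pair with the smallest gap so far as the reference. Their analysis bounds $\sum_k(\overline V_1^k-\underline V_1^k)$ by $\widetilde O(\sqrt{H^3SABK})$ plus lower-order terms. For Nash-VI this sum dominates the regret. In [7] it is applied only to a "certified" policy assembled after learning. This leaves a question:

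> **Can the guarantee of Nash Q-learning be extended to the policies it plays, perhaps with a better oracle or a worse dependence on the horizon?**

We answer it negatively. Our contributions are as follows.

**Linear regret.** We isolate four properties of optimistic Nash Q-learning and prove that together they force regret $HK/6$. This is within a factor of six of the largest possible regret. It holds even if the learner may widen its confidence intervals by a constant factor at every step.

**Failure of the certified policy.** We give a fixed game in which the output of [7] stays a constant distance from equilibrium, for every equilibrium oracle. We locate the missing case in their proof and give a Markov output rule that avoids it.

**Limits of the lower bound.** Dropping optimistic play, and nothing else, permits regret $2^{O(H)}\sqrt{SABK}$ up to logarithms. A second model-free algorithm has regret $\widetilde O(\sqrt{H^5SABK})$ with Markov policies, and $\widetilde O(\sqrt{H^4SABK})$ with policies that keep one running sum.

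### 1.1 Related Work

**Regret in self-play.** Optimistic value iteration has $\sqrt K$ regret [1, 14, 16]. These algorithms replan at every state in every episode. The coarse correlated equilibrium (CCE) oracle was introduced in [16].

**Model-free self-play.** Bai, Jin and Yu [2] introduced optimistic Nash Q-learning. They used certified policies because their analysis does not control the played ones. We know of no earlier lower bound showing that such control is impossible. After [7], Li et al. [11] stated a regret bound of $\widetilde O(\sqrt{H^3SABK})$ for a variant that makes the value estimates monotone by taking running extrema. Appendix A shows that this device cannot give sublinear regret. Our repair of the output rule adapts the monotone policy extraction of [10] and the separation of exploration from evaluation in [15].

**Related negative results.** Optimistic bandit algorithms can return to a bad arm very late [12]. In a bandit this costs little, whereas in our games it costs a constant fraction of all episodes. Lagging estimates give epoch V-learning regret $\Omega(K^{2/3})$ against a changing opponent [13]. Our environment is stationary, and the learner controls both players. That good behavior on the path of play need not imply equilibrium is familiar from self-confirming equilibria [8] and path convergence [3].

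## 2 Preliminaries

We consider episodic zero-sum Markov games with $H$ steps, a fixed initial state $s_1$, and at most $S$ states per step. At each state the max-player has at most $A$ actions and the min-player at most $B$. An *entry* $z=(h,s,a,b)$ has a deterministic reward $r(z)\in[0,1]$ and a next-state distribution $P_z$. A game is *turn-based* if at each state at most one player has more than one action.

**Values and regret.** Let $V^*$ and $Q^*$ be the equilibrium values. Let $V^{\mu,\dagger}$ and $V^{\dagger,\nu}$ be the values of policies $\mu$ and $\nu$ against best responses. The *duality gap* of $(\mu,\nu)$ is $(V_1^{\dagger,\nu}-V_1^{\mu,\dagger})(s_1)$. In episode $k$ the learner plays a joint policy $\pi^k$ with marginals $\mu^k,\nu^k$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^{\dagger,\nu^k}-V_1^{\mu^k,\dagger}\big)(s_1).$$

**Matrix games.** We write $\mathrm{val}\,Q$ for the minimax value of a matrix and $\mathbb D_\sigma Q$ for its mean under a joint distribution $\sigma$. A distribution $\sigma$ with marginals $\mu,\nu$ is a CCE of $(\overline Q,\underline Q)$ if
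$$\mathbb D_\sigma\overline Q\ge\max_a\overline Q(a,\nu),\qquad \mathbb D_\sigma\underline Q\le\min_b\underline Q(\mu,b).$$

**The class of learners.** A learner keeps tables $\overline Q,\underline Q,\overline V,\underline V$ and a Markov joint policy $\pi$. The *width* of an entry is $W=(\overline Q-\underline Q)_+$. The *gap* of a state is $G=(\overline V-\underline V)_+$.

**Definition 2.1.** For $\kappa,\beta\ge1$, a *$(\kappa,\beta)$-local optimistic learner* has the following properties.

- **(A1) Locality.** Each step–state pair stores data, including its tables and its policy. These data change only when the pair is visited. The update sees the pair's data, the observed transition and reward, the data at the next state, and fresh random bits. The bounds of an entry depend only on what was seen at visits to that entry.
- **(A2) Validity.** In every game, with probability at least $0.99$, we have $\underline Q\le Q^*\le\overline Q$ throughout the $K$ episodes.
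- **(A3) Optimistic play.** Where only the max-player has a choice, $\pi$ is supported on maximizers of $\overline Q$. Where only the min-player has a choice, it is supported on minimizers of $\underline Q$.
- **(A4) Gap recursion.** Every state satisfies $G\le\min\{H,\kappa\,\mathbb D_\pi W\}$. An entry visited $n$ times satisfies
$$W\le\sum_{i=1}^n w_i^nG_i+\frac{\beta}{\sqrt{n+1}},$$
where $G_i$ was the gap of the next state at the $i$-th visit. The weights are deterministic, with $0\le w_i^n\le 5H/n$, $\sum_iw_i^n\le1$ and $\sum_nw_i^n\le1+1/H$.

The update rules may depend on $H$, $K$ and the state and action sets. Memory and computation are unrestricted.

Properties (A2) and (A4) are the starting points of the sample complexity proofs in [2, 7]. Those algorithms have $\kappa=1$ and $\beta=\mathrm{poly}(H,\log(SABK))$; see Appendix A.

## 3 Instance Design

Both instances contain a state $v$ at which the max-player has a good action and a bad action. The good action first has a narrow confidence interval and the higher upper bound. During this period $v$ reports a high lower bound, and the min-player learns to avoid it.

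Later the upper bound of the good action falls, and the max-player switches to the bad one. This is the non-monotonicity noted in [7]. The min-player could now exploit $v$, but its stored bound says otherwise.

**The turn-based game.** Put $D=H-4$ and $\eta=1/(16\kappa)$. A *corridor of value $xD$* is a deterministic path without choices that pays $x$ at each of the steps $5,\dots,H$. All corridors below are disjoint, and all other rewards are zero.

1. From $s_1$, the game moves to $u'$ with probability $p$ and to $u$ otherwise.
2. From $u'$ it moves to $v$. At $u$ the min-player chooses between *go*, which leads to $v$, and *stop*, which leads to a corridor of value $cD$. Here $c\in[1/5,1/4]$.
3. At $v$ the max-player has two actions.
   - Action 1 leads to $y_1$ with probability $\theta_1=\eta$, and otherwise to a corridor of value $D/(2-2\eta)$.
   - Action 2 leads to $y_2$ with probability $\theta_2=(1+\eta)/2$, and otherwise to a corridor of value $0$.
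4. At $y_i$ the max-player has $M_i$ actions, all leading to one corridor of value $0$.

There is also an unreachable corridor of value $D$. Each step has at most six states, and
$$Q^*(v,1)=D/2,\qquad Q^*(v,2)=0,\qquad V_1^*(s_1)\ge cD.$$
An untried action at $y_i$ might lead to the corridor of value $D$. So the intervals at $v$ stay near $[D/2,\,D/2+\eta D]$ and $[0,\,D/2+\eta D/2]$ for periods controlled by $M_1$ and $M_2$. We take $M_1\ll M_2$, and $p$ of order $M_2/K$.

**The three-step game.** Here $H=3$, and both players have actions $\{1,2\}$ everywhere. A *null path* is a deterministic path with zero rewards under all actions. An entry of *type $(r,M)$* pays $r$ and moves to a uniformly random one of $M$ null paths, which no other entry reaches. With rows belonging to the max-player, the entries are
$$s_1:\ \begin{pmatrix}(\tfrac13,1)&\text{reward }0\text{, move to }v\\[2pt](\tfrac16,M_2)&(0,1)\end{pmatrix},\qquad v:\ \begin{pmatrix}(\tfrac12,M_1)&(\tfrac12,M_1)\\[2pt](0,M_3)&(0,M_3)\end{pmatrix}.$$
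In this game $M_1\ll M_2\ll M_3$ are absolute constants, and $V_1^*(s_1)=1/3$.

While the entry $(2,1)$ at $s_1$ is uncertain, the players' incentives form a cycle. The cycle sends play to $v$ for long enough to start the bad period, but not for long enough to end it.

## 4 Theoretical Analysis

### 4.1 Main Results

**Theorem 4.1.** *Let $\kappa,\beta\ge1$ and $H\ge600\kappa$. There is $K_0=\mathrm{poly}(H,\beta,\kappa^H)$ with the following property. For every $K\ge K_0$ and every $(\kappa,\beta)$-local optimistic learner, there is a turn-based game with $S=6$, $A\le K_0$ and $B=2$ in which, with probability at least $3/4$,*
$$\mathrm{Regret}(K)\ge HK/6.$$
*On the same event, the uniform mixture of the played policies has duality gap at least $H/6$.*

For the algorithms of [2, 7], choose $\beta$ to be valid for all games with $A\le K$. The hard game then has only $\mathrm{poly}(H,\log K)$ actions. This rules out every regret bound of the form $\mathrm{poly}(H,S,A,B)\,K^{1-\alpha}$ with $\alpha>0$. On the same game, Nash-VI has regret $\widetilde O(\mathrm{poly}(H)\sqrt K)$ [14].

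The next result concerns the certified policy of [7, Algorithm 2]. That policy draws $k$ uniformly from $[K]$ and plays $\mu_1^k$. After observing an entry, it replaces $k$ by a uniformly random episode from the last stage of that entry completed before episode $k$. It continues in this way at later steps.

**Theorem 4.2.** *There are absolute constants $M_1,M_2,M_3,C$ for which the following holds. Run [7, Algorithm 3] on the three-step game with any CCE oracle and any parameters $\iota\ge1$, $c_1,c_2\ge0$, $c_3\ge1$ and $N_0>\iota$. For every $K\ge C\iota$, with probability at least $3/4$, the certified policies have duality gap at least $0.3$.*

Here $\iota$ is the logarithmic factor in the bonuses, the $c_i$ are the bonus constants, and $N_0$ is the visit count at which a reference is set. The parameters of [7] meet these conditions, so Theorem 4.1 of [7] is false as stated.

The missing case is in the proof of their Lemma 4.2. An update may keep a bound from an old stage, while the certified policy samples from the latest stage. This defect can be repaired. Define the *safe policies* $\hat\mu_h(s)$ and $\hat\nu_h(s)$ as a maximin strategy of $\underline Q_h(s,\cdot,\cdot)$ and a minimax strategy of $\overline Q_h(s,\cdot,\cdot)$.

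**Proposition 4.3.** *With the parameters of [7], with high probability, the safe policies of the final tables have duality gap at most $\min_k(\overline V_1^k-\underline V_1^k)(s_1)$.*

Any bound on the cumulative gap therefore still gives a sample complexity bound. Linear regret, by contrast, can be removed only by changing how the learner plays.

**Theorem 4.4.** *There are learners that store $\widetilde O(HSAB)$ numbers and have the following guarantees in every zero-sum Markov game.*

*(a) One satisfies (A1), (A2) and (A4) with $\kappa=3$, and has expected regret $2^{O(H)}\,\widetilde O(\sqrt{SABK})$.*

*(b) One plays Markov policies and has expected regret $\widetilde O(\sqrt{H^5SABK})$. A variant whose policies keep one running sum has expected regret $\widetilde O(\sqrt{H^4SABK})$.*

Part (a) shows that (A3) cannot be dropped from Theorem 4.1. Part (b) shows that low memory is compatible with $\sqrt K$ regret and polynomial dependence on $H$.

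### 4.2 Proof Outline

We outline the proof of Theorem 4.1. All proofs are given in full in the appendices.

**Preliminary step.** Suppose a part of the game can be entered only through one state or one entry. By (A1), the sequence of its data, indexed by its own visits, has a law that does not depend on the rest of the game. We call this sequence its *private run* and sample it in advance.

**Step I: Gaps shrink on average.** Put $\gamma=6H\kappa^H\beta$.

**Lemma 4.5.** *Assume (A4). Consider a set of step–state pairs that is closed under transitions, is entered at only one step, and has at most $m$ entries per step. Over the first $N$ episodes that enter it, the gaps of the entering states have expected sum at most $\gamma\sqrt{mN}$. If the set contains no choices, the bound holds surely.*

In particular, the learner's own tables report a cumulative gap of order $\sqrt K$ even in the hard game.

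**Step II: The state $v$ first looks settled and then plays badly.** In the private run of $v$, let $G_i$ be its gap and $\mu_i$ the probability of action 1 at the $i$-th visit.

**Lemma 4.6.** *There are integers $n_1\le n_2$, polynomial in $H,\beta,\kappa^H$, with the following property. Put $M_1=2n_1$, $N=n_1+10^8n_2+1$ and $M_2=2N$, and let $K\ge N$. With probability at least $0.9$,*
$$\sum_{i\le n_1}w_i^{n_1}G_i+\frac{\beta}{\sqrt{n_1}}<\frac D4\qquad\text{and}\qquad\sum_{i\le N}\mu_i\le100n_2 .$$

**Step III: The min-player abandons $v$.** The first inequality implies that *go* is played at most $n_1$ times. Choosing $c$ at random excludes near-ties that could bring it back later.

**Step IV: The bad action stays in place.** With $p=10^6n_2/K$, the entrance through $u'$ supplies enough visits to reach the bad period but fewer than $N$ in total. The fixed response *go* then exploits the played policies on average.

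## 5 Conclusion

In optimistic Q-learning for games, a small cumulative gap does not control the played policies. The cause is the non-monotonicity observed by Feng et al., which also invalidates their certified policy. The output can be repaired after learning, but low regret requires a different way of playing.

Our lower bound concerns a class of algorithms, and Theorem 4.4 shows that it cannot extend to all low-memory learners. We do not determine whether a model-free learner can attain regret $\widetilde O(\sqrt{H^3SABK})$. It also remains open whether a learner satisfying (A1) can attain $\widetilde O(\mathrm{poly}(H)\sqrt{SABK})$ in all games.

# Supplementary Materials

## A Comparison to Existing Algorithms

The algorithms below are defined without change when action sets depend on the state. At a state with only one player to move, every CCE satisfies (A3). Setting $\overline V=\mathbb D_\pi\overline Q$ and $\underline V=\mathbb D_\pi\underline Q$ gives $G\le\mathbb D_\pi W$. Truncating these values to $[0,H]$, or taking their running extrema, preserves this inequality.

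**The algorithm of [7].** The visits to each entry are divided into stages of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. The table $\overline Q_h$ starts at $H-h+1$. At the end of a stage of length $\check n$, after $n$ visits in all, it becomes the minimum of its old value and the two candidates
$$r+\mathrm{avg}_{\rm stage}\overline V+2H\sqrt{\iota/\check n},\qquad r+\mathrm{avg}_{\rm all}\overline V^{\rm ref}+\mathrm{avg}_{\rm stage}(\overline V-\overline V^{\rm ref})+\bar b .\tag{1}$$
The averages are over next states, evaluated at the times of the visits. The bonus satisfies $\bar b\ge c_3H\iota/n$.

The reference $\overline V^{\rm ref}$ of a state starts at $H$ and can decrease once, at the state's $N_0$-th visit. The lower tables start at $0$ and are updated symmetrically.

Property (A1) is immediate, and (A2) is [7, Lemma 4.3]. For (A4), use the first candidate and uniform weights on the last completed stage. Before any stage is complete, use zero weights. Since
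$$\Big(1+\frac1{2H}\Big)e_j\le e_{j+1}\le\Big(1+\frac1H\Big)e_j,$$
the last completed stage has length at least $n/(2H+3)$, and $\sum_nw_i^n\le1+1/H$. Thus $\kappa=1$ and $\beta=O(\sqrt{H^3\iota})$.

**Optimistic Nash Q-learning [2].** We take its values truncated to $[0,H]$. The learning rate $(H+1)/(H+n)$ gives weights that satisfy (A4), by [9, Lemma 4.1]. Validity is the usual optimism lemma. Again $\kappa=1$ and $\beta=O(\sqrt{H^3\iota})$.

**ME-Nash-QL [11].** This algorithm adds reference-based candidates and running extrema of $\overline V$ and $\underline V$. It recomputes the policy only if both bounds of the visited entry equal their best current candidates.

As printed, this test never passes in a one-step, two-action game with rewards $0$ and $1$. The upper candidates for reward $1$ exceed the initial bound $H=1$. The lower candidates for reward $0$ are negative. So the policy never changes, and one of the two labelings gives regret at least $K/2$.

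With the test removed, the algorithm satisfies (A1), (A3) and (A4). By Theorem 4.1, it then either violates (A2) or has linear regret.

## B Proof of Theorem 4.1

We repeatedly use a counting fact. For an entry $z$, sum the probability $\pi(z)$ over those visits to its state at which $z$ has been played fewer than $n$ times. The expected sum is at most $n$, because it equals the expected number of plays of $z$ at those visits.

### B.1 Proof of Lemma 4.5 (Step I)

Let $\Sigma_h$ be the expected sum of the gaps met at step $h$ in the $N$ episodes. By (A4), $\Sigma_h$ is at most $\kappa$ times the expected sum of the widths of the played entries.

The bonus terms in these widths sum to at most $2\beta\sqrt{mN}$. Each next-state gap has total weight at most $1+1/H$. Hence
$$\Sigma_h\le\kappa\big(2\beta\sqrt{mN}+(1+1/H)\Sigma_{h+1}\big),\qquad\Sigma_{H+1}=0.$$
Iterating gives the bound. Without choices, no expectation is needed. ∎

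### B.2 Proof of Lemma 4.6 (Step II)

The private run does not depend on $p$, so take $p=1$. Then (A2) applies to the first $N$ visits, with failure probability $0.01$.

**Untried actions keep the upper bounds high.** Fix $a\in\{1,2\}$. We claim that, except with probability $0.02$,
$$\overline Q(v,a)\ge Q^*(v,a)+\theta_aD\quad\text{as long as at most }M_a/2\text{ actions at }y_a\text{ have been tried.}\tag{2}$$

For $j\le M_a$, modify the game so that action $j$ at $y_a$ leads to the corridor of value $D$. The right side of (2) is the true value of $(v,a)$ in the modified game. The two runs can be coupled until $j$ is first played.

By (A2) in the modified game, the probability that (2) fails with $j$ untried at the first failure is at most $0.01$. At least $M_a/2$ actions are untried at any failure. Summing over $j$ proves the claim.

**Widths at $v$.** After $n$ plays of action $a$, split its next states into $y_a$ and the corridor. Use $G\le H$ at $y_a$ and Lemma 4.5 on the corridor. This gives
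$$W(v,a)\le H\sum_{i\le n}w_i^n\mathbf 1\{\text{the }i\text{-th next state is }y_a\}+\frac{5H\gamma+\beta}{\sqrt n}.$$
We have $\sum_i(w_i^n)^2\le5H/n$. By Hoeffding's inequality, the weighted sum exceeds $\theta_a+\eta/16$ with probability at most $\exp(-\eta^2n/(640H))$.

Choose a polynomially large $n_0$ such that these probabilities sum to at most $0.01$ over both actions and all $n\ge n_0$. Require also that $(5H\gamma+\beta)/\sqrt{n_0}\le\eta D/16$. Since $H\le(1+\eta/8)D$, we obtain
$$W(v,a)\le(\theta_a+\eta/3)D\quad\text{after }n_0\text{ or more plays of }a.\tag{3}$$

**The first inequality.** Since $M_1=2n_1$, (2) gives $\overline Q(v,1)\ge(1/2+\eta)D$ during the first $n_1$ visits. After $n_0$ plays of action 2, validity and (3) give
$$\overline Q(v,2)\le W(v,2)\le(1/2+5\eta/6)D .$$
By (A3), action 2 then has probability zero for the rest of these visits. After $n_0$ plays of action 1, (3) gives $\kappa W(v,1)\le D/8$.

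Let $\phi_i$ be the probability, at visit $i$, of the actions played fewer than $n_0$ times. All widths are at most $H+\beta$, so
$$G_i\le D/8+\kappa(H+\beta)\phi_i\qquad(i\le n_1).$$
By the counting fact and Markov's inequality, $\sum_i\phi_i\le200n_0$ except with probability $0.01$. The left side of the first inequality is then at most
$$\frac D8+\frac{1000H\kappa(H+\beta)n_0}{n_1}+\frac\beta{\sqrt{n_1}}.$$
This is less than $D/4$ for a polynomially large $n_1$.

**The second inequality.** Apply Lemma 4.5 and Markov's inequality to the private run of $y_1$. Except with probability $0.01$, its first $n_2$ gaps sum to at most $100\gamma\sqrt{M_1n_2}$. After exactly $n_2$ plays of action 1, we then have
$$W(v,1)\le\frac{500H\gamma\sqrt{M_1}+5H\gamma+\beta}{\sqrt{n_2}}<\frac{\eta D}2$$
for a polynomially large $n_2\ge n_1$. Validity gives $\overline Q(v,1)<(1+\eta)D/2$.

Since $M_2=2N$, (2) gives $\overline Q(v,2)\ge(1+\eta)D/2$ throughout the first $N$ visits. By (A1) and (A3), action 1 has probability zero from its $n_2$-th play until visit $N$. The counting fact and Markov's inequality give $\sum_{i\le N}\mu_i\le100n_2$, except with probability $0.01$.

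The failure probabilities sum to $0.09$. ∎

### B.3 Completing the Proof (Steps III and IV)

Draw $c$ uniformly from $[1/5,1/4]$, and put $\zeta=1/(2000(n_1+1))$. By (A4) and Lemma 4.5, there is a polynomially large $n_3$ such that *stop* has width at most $\zeta D$ after $n_3$ or more plays. Set
$$T=n_1+n_3+1,\qquad p=10^6n_2/K,\qquad K_0=\max\{M_2,\,10^8n_2T\}.$$

Let $q_j$ be the value that $\underline Q(u,\text{go})$ takes after $j$ plays when these are the first $j$ visits to $v$. By (A1), the sequence $q_0,\dots,q_{n_1}$ is independent of $c$.

We work on the event of Lemma 4.6 and on the following four events. Each of the four fails with probability at most $0.01$.

1. The tables are valid throughout the run.
2. None of $q_0,\dots,q_{n_1}$ lies in $[(c-\zeta)D,\,cD]$.
3. The state $u'$ is not visited in the first $T$ episodes.
4. The state $u'$ is visited at most $100pK=10^8n_2$ times.

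**The action *go* is played at most $n_1$ times.** Validity gives $\underline Q(u,\text{stop})\le cD$ at all times. So by (A1) and (A3), *go* is never played again once $\underline Q(u,\text{go})>cD$. There are two cases.

- Suppose *go* reaches $n_1$ plays within the first $T$ episodes. Its width is then below $D/4$, by (A4) and Lemma 4.6. Its upper bound is at least $D/2$ by validity. Hence $\underline Q(u,\text{go})>D/4\ge cD$.
- Otherwise *stop* is played more than $n_3$ times within the first $T$ episodes. At its $(n_3+1)$-th play, (A3) gives $\underline Q(u,\text{go})\ge\underline Q(u,\text{stop})\ge(c-\zeta)D$. By event 2, $\underline Q(u,\text{go})>cD$.

Together with event 4, this shows that $v$ is visited fewer than $N$ times in the whole run.

**The played policies are exploitable.** Condition only on the private run of $v$. Each episode visits $v$ with probability at least $p$. So each $\mu_i$ remains in force for at most $1/p$ episodes in expectation. On the event of Lemma 4.6, the sum
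$$\sum_k\mu^k(1\mid v)\,\mathbf 1\{v\text{ has fewer than }N\text{ visits before episode }k\}$$
therefore has conditional mean at most $100n_2/p=K/10^4$. It is at most $K/100$ except with probability $0.01$.

Against the response *go*, the policy $\mu^k$ has value exactly $\mu^k(1\mid v)D/2$. Also $V_1^{\dagger,\nu}(s_1)\ge V_1^*(s_1)\ge D/5$ for every $\nu$. With probability at least $0.85$, we conclude that
$$\mathrm{Regret}(K)\ge DK\Big(\frac15-\frac1{200}\Big)\ge\frac{HK}6 .$$
The response is the same for every $k$, so the bound for the uniform mixture follows too. Some fixed $c$ attains at least this probability. ∎

## C Proof of Theorem 4.2

Here $H=3$. We use two consequences of (1).

- **(F1)** The table $\overline Q$ never increases, and $\underline Q$ never decreases. After $n\ge3$ visits, the last completed stage has length at least $n/9$, and
$$\overline Q\le r+\mathrm{avg}_{\rm stage}\overline V+18\sqrt{\iota/n},\qquad\underline Q\ge r+\mathrm{avg}_{\rm stage}\underline V-18\sqrt{\iota/n}.$$
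- **(F2)** If an entry has a deterministic next state, each upper candidate is at least $r+\mathrm{avg}_{\rm stage}\overline V$ plus its bonus. This holds because the reference is non-increasing, so its overall average is at least its last-stage average. The lower candidates satisfy the symmetric bound.

Backward induction with (F2) shows that $\overline V\ge0$ and $\underline V=0$ on null paths.

**Lemma C.1.** *There is an absolute constant $C_0$ such that, with $n_0=\lceil C_0\iota\rceil$, the private run of an entry of type $(r,M)$ satisfies the following.*

*(a) Always $\underline Q\le r$. After $n_0$ or more visits, $\underline Q\ge r-0.01$. If the entry is at step 2, then also $\overline Q\le r+1.01$ after $n_0$ or more visits.*

*(b) With probability at least $0.99$, $\overline Q\le r+0.01$ after $Mn_0$ or more visits.*

*(c) If $M\ge10^6$, then with probability at least $0.99$, $\overline Q\ge r+1$ while the entry has at most $M^{1/4}\iota$ visits.*

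*Proof.* Part (a) follows from (1) and (F1). Indeed, lower values and lower references vanish on null paths, and $\overline V\le1$ at step 3.

For (b), Lemma 4.5 and (F1) bound the expected width after $n$ visits by $O(\sqrt{M\iota/n})$. Apply Markov's inequality at $n=Mn_0$, and then use $\underline Q\le r$ and the monotonicity of $\overline Q$.

For (c), let $j=\lfloor\iota\rfloor+1\ge2$. The probability that some path receives $j$ of the first $M^{1/4}\iota$ visits is at most
$$M(eM^{-3/4})^j\le e^2/\sqrt M<0.01.$$
Otherwise each path has at most $\iota$ visits. Its references are then unchanged and all its bonuses are at least $H$. By (F2), its upper values keep their initial values, which are at least $1$. Both candidates in (1) are therefore at least $r+1$, as is the initial value of $\overline Q$. ∎

We choose constants in the order $n_1,M_1,n_2,T,M_2,n_3,M_3$. Each of $n_1,n_2,T,n_3$ is an absolute multiple of $n_0$. We take the $M_j\ge10^6$ large enough that
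$$M_1^{1/4}\iota\ge n_1,\qquad M_2^{1/4}\iota\ge T,\qquad M_3^{1/4}\iota\ge n_3 .$$
Since $n_0\le(C_0+1)\iota$, the $M_j$ can be chosen independently of $\iota$.

We assume (b) for the two row-1 entries at $v$ and for the three typed entries at $s_1$. We assume (c) for all four entries at $v$ and for the entry $(2,1)$ at $s_1$. These are ten events.

**Step I: The entry leading to $v$ acquires a high lower bound.** During the first $n_1$ visits to $v$, we have $\overline Q(v,1,b)\ge3/2$ for both $b$. Call an entry *new* if it has fewer than $n_0$ visits, and let $\phi$ be the probability of the new entries at $v$.

The CCE inequality for a deviation to row 1 is
$$\sum_b\pi(2,b)\big(\overline Q(v,2,b)-\overline Q(v,1,b)\big)\ge0 .$$
The difference is at most $1/2$ if $(2,b)$ is new, and at most $-0.49$ otherwise. So the row-2 entries that are not new have probability at most $2\phi$. By Lemma C.1(a),
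$$\underline V(v)\ge0.49(1-3\phi).$$

By the counting fact, the sum of $\phi$ over all visits is at most $400n_0$, except with probability $0.01$. After $n_1$ or more visits to $v$, (F1) then gives
$$\underline Q(s_1,1,2)\ge0.49-\frac{5400n_0}{n_1}-18\sqrt{\iota/n_1}\ge0.45,\tag{4}$$
provided $n_1/n_0$ is large enough.

**Step II: Later stages use the bad action.** While $v$ has at most $n_3$ visits, $\overline Q(v,2,b)\ge1$ for both $b$. The CCE property gives $\overline V(v)\ge1$, and (F2) gives $\overline Q(s_1,1,2)\ge1$. Similarly, $\underline V(v)\le1/2$ gives $\underline Q(s_1,1,2)\le1/2$ at all times.

Let $\phi'$ be the probability of the row-1 entries at $v$ that have fewer than $M_1n_0$ visits. For these entries, $\overline Q(v,1,b)-\overline Q(v,2,b)\le1$. For the other row-1 entries, this difference is at most $-0.49$. The CCE inequality for a deviation to row 2 therefore gives $\mu(1\mid v)\le4\phi'$.

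Except with probability $0.01$, the sum of $\mu(1\mid v)$ over the first $n_3$ visits is thus at most $800M_1n_0$. Put $n_2=10^6M_1n_0$. By (F1), whenever the entry $(1,2)$ at $s_1$ has between $n_2$ and $n_3$ visits,
$$\text{the average of }\mu(1\mid v)\text{ over its last completed stage is at most }0.01.\tag{5}$$

**Step III: The count of that entry stops between $n_2$ and $n_3$.** Condition on the private runs of the four entries at $s_1$, with the properties above. Write $N_{ab}$, $\pi_{ab}$, $\overline Q_{ab}$ and $\underline Q_{ab}$ for their counts, probabilities and bounds. Put
$$x_1=\overline Q_{21}-\overline Q_{11},\quad x_2=\overline Q_{12}-\overline Q_{22},\quad d_1=\underline Q_{12}-\underline Q_{11},\quad d_2=\underline Q_{21}-\underline Q_{22}.$$
All four differences are at most $3$. The CCE inequalities are
$$\pi_{11}x_1\le\pi_{12}x_2,\qquad\pi_{21}d_2\le\pi_{11}d_1,\qquad\pi_{22}x_2\le\pi_{21}x_1,\qquad\pi_{12}d_1\le\pi_{22}d_2 .\tag{6}$$

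In each inequality, the difference on the left is at least $0.1$ once the entry on the left has $n_1$ visits. This follows from Lemma C.1, (4) and Step II. For the first inequality we also need $N_{21}\le T$, and for the third we need $N_{12}\le n_3$.

Sum each inequality up to a bounded stopping time before which its side condition holds. We obtain
$$\begin{aligned}\mathbb EN_{11}&\le n_1+30\,\mathbb EN_{12},&\quad\mathbb EN_{21}&\le n_1+30\,\mathbb EN_{11},\\ \mathbb EN_{22}&\le n_1+30\,\mathbb EN_{21},&\quad\mathbb EN_{12}&\le n_1+30\,\mathbb EN_{22}.\end{aligned}\tag{7}$$

*The count reaches $n_2$.* Stop after $T$ episodes or when $N_{12}=n_2$, whichever comes first. The first three bounds in (7) show that the expected stopping time is $O(n_1+n_2)$. For $T$ large enough, Markov's inequality shows that $N_{12}$ reaches $n_2$ within $T$ episodes, except with probability $0.01$.

*The count never reaches $n_3$.* Now stop after $K$ episodes or when $N_{12}=n_3$. By (F2), $\overline Q_{11}\ge1/3$. So once $N_{21}\ge M_2n_0$, Lemma C.1(b) gives $x_1\le-0.1$. The third inequality of (6) then gives
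$$0.1\,\pi_{21}\le-\pi_{22}x_2\le3\pi_{22}\mathbf 1\{N_{22}<n_1\}.$$
Hence $\mathbb EN_{21}\le M_2n_0+30n_1$. The last two bounds in (7) give $\mathbb EN_{12}=O(M_2n_0+n_1)$. For $n_3$ large enough, $N_{12}$ stays below $n_3$ except with probability $0.01$.

**Final step.** The fourteen failure events have total probability at most $0.14$. Outside them, (5) holds at every episode $k>T$.

Let the min-player answer the certified policy with column 2 at $s_1$. Row 2 then earns $0$. Row 1 leads to $v$ and earns half the stage average in (5). For $K\ge100T$,
$$V_1^{\mu^{\rm out},\dagger}(s_1)\le\tfrac12\big(0.01+T/K\big)\le0.01 .$$
Since $V_1^{\dagger,\nu^{\rm out}}(s_1)\ge V_1^*(s_1)=1/3$, the duality gap is at least $0.3$. ∎

## D Proofs of Proposition 4.3 and Theorem 4.4

### D.1 Proof of Proposition 4.3

With high probability, every candidate in (1) is at least $r(z)+P_zf$, where $f$ is an average of earlier tables $\overline V_{h+1}^k$. For the first candidate this is Azuma's inequality. For the second it is established in the proof of [7, Lemma 4.3].

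Put $U_h(s)=\mathrm{val}\,\overline Q_h^{K+1}(s,\cdot,\cdot)$. The CCE property and the monotonicity of $\overline Q$ give $\overline V_h^k\ge U_h$ for every $k$. Hence
$$\overline Q_h^{K+1}(z)\ge\min\{H-h+1,\ r(z)+P_zU_{h+1}\}.$$
Backward induction gives $V_h^{\dagger,\hat\nu}\le U_h\le\overline V_h^k$. Symmetrically, $V_h^{\hat\mu,\dagger}\ge\underline V_h^k$. ∎

### D.2 Proof of Theorem 4.4(a)

From now on, $\iota=\lceil C\log(2HSABK)\rceil$ for a large constant $C$. All tables are truncated to $[0,H]$. Upper tables start at $H$, lower tables start at $0$, and values at step $H+1$ are $0$.

At a given state, let $\sigma$ be a CCE with marginals $\mu,\nu$. Define its *risk* as
$$\ell=\big[\max_a\overline Q(a,\nu)-\mathrm{val}\,\overline Q\big]+\big[\mathrm{val}\,\underline Q-\min_b\underline Q(\mu,b)\big].$$
Both brackets lie in $[0,H]$. The CCE inequalities give
$$\mathrm{val}\,\overline Q-\mathrm{val}\,\underline Q+\ell\le\mathbb D_\sigma(\overline Q-\underline Q).\tag{8}$$

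**The learner.** Use the stages of Appendix A with only the first candidate in (1). Put $g=(\mathrm{val}\,\overline Q-\mathrm{val}\,\underline Q)_+$. Let $\lambda=g/\mathbb D_\sigma(\overline Q-\underline Q)$ if $g>0$, and $\lambda=0$ otherwise. Set
$$\pi=\lambda\sigma+(1-\lambda)\,\hat\mu\times\hat\nu,\qquad\overline V=\mathrm{val}\,\overline Q+g,\qquad\underline V=\mathrm{val}\,\underline Q-g .$$
By (8), $\lambda\le1$ and $\lambda\ell\le g$. Also $G\le3g\le3\,\mathbb D_\pi W$. So (A1) and (A4) hold with $\kappa=3$.

**The regret.** The table $\overline V$ is non-increasing, because both $\mathrm{val}\,\overline Q$ and $g$ are. By Azuma's inequality, with probability at least $1-1/(100K)$,
$$\overline Q_h^k(z)\ge\min\{H,\ r(z)+P_z\overline V_{h+1}^k\},\qquad\underline Q_h^k(z)\le r(z)+P_z\underline V_{h+1}^k\tag{9}$$
for all $z$ and $k$.

Convexity gives $\max_a\overline Q(a,\nu^k)\le\mathrm{val}\,\overline Q+g$. Backward induction then gives $V^{\dagger,\nu^k}\le\overline V^k$, and symmetrically $V^{\mu^k,\dagger}\ge\underline V^k$. With (9), this proves (A2). By Lemma 4.5, the expected regret is at most $6H3^H\beta\sqrt{SABK}+H$. ∎

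### D.3 Proof of Theorem 4.4(b)

**The tables.** Use $\overline V=\mathrm{val}\,\overline Q$ and $\underline V=\mathrm{val}\,\underline Q$. We track their changes by a binary decomposition of time, as in [5].

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Put $\mathcal R_k=\{k,k^-,k^{--},\dots\}\setminus\{0\}$. With the conventions $\overline V^0\equiv H$ and $\underline V^0\equiv0$ at all steps, define for an entry $z$ at step $h$
$$\Delta_t=\overline V_{h+1}^{t^-}-\overline V_{h+1}^t,\qquad\Delta_t'=\underline V_{h+1}^t-\underline V_{h+1}^{t^-}.$$

Let $N_t^k(z)$ be the number of visits to $z$ in episodes $t,\dots,k-1$. Let $L_t$ and $L_t'$ be the estimates of $P_z\Delta_t$ and $P_z\Delta_t'$ that Lemma E.1 forms from those visits. Before episode $k$, update every entry that has been visited by
$$\overline Q^k=\min\Big\{\overline Q^{k-1},\ r+H-\sum_{t\in\mathcal R_k}L_t\Big\},\qquad\underline Q^k=\max\Big\{\underline Q^{k-1},\ r+\sum_{t\in\mathcal R_k}L_t'\Big\}.$$
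The estimates for $t=k$ use no samples and equal zero, so the definition is not circular. The tables are monotone, so $\Delta_t,\Delta_t'\ge0$.

The learner stores the value tables indexed by $\mathcal R_k$ and $O(\iota^2)$ sums and counts per entry. This is $\widetilde O(HSAB)$ numbers.

**The policy.** Fix $\varepsilon>0$. In each episode, draw a fresh budget $R\in[0,2H^2]$ with
$$\Pr[R\ge x]=\frac{\varepsilon}{\varepsilon+x}\qquad(0\le x\le2H^2).$$

- The Markov version plays the CCE $\sigma$ at states with $\ell\le R$, and the safe policies elsewhere.
- The variant plays $\sigma$ as long as the sum of the risks met, including the current one, is at most $R$. It plays safely afterwards.

**Step I: Estimation errors.** Given the history before episode $t$, the functions $\Delta_t$ and $\Delta_t'$ are fixed, and later next states of $z$ are i.i.d. By a union bound, the conclusion of Lemma E.1 holds for all estimates with probability at least $1-1/(HK)$.

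Call episode $k$ *good* if that conclusion holds for all estimates used up to its start. In a good episode, telescoping over $\mathcal R_k$ gives (9). It also gives
$$(\overline Q^k-\underline Q^k)(z)\le P_z(\overline V_{h+1}^k-\underline V_{h+1}^k)+e^k(z),\qquad e^k(z)=3\iota\sum_{t\in\mathcal R_k}\frac{\|\Delta_t\|+\|\Delta_t'\|}{\sqrt{N_t^k(z)+1}},\tag{10}$$
where $\|\cdot\|$ is the norm of $L^2(P_z)$. For an unvisited entry, (10) holds with all estimates equal to zero.

The intervals $(t^-,t]$ have at most $\iota$ distinct lengths, and those of equal length are disjoint. For each length, the nonnegative functions $\Delta_t$ therefore sum to at most $H$ pointwise. Thus $\sum_t\|\Delta_t\|^2\le\iota H^2$, and the same holds for $\Delta_t'$.

We also have $|\mathcal R_k|\le\iota$ and $\sum_{n<K}1/(n+1)\le\iota$. Let $z_h^k$ be the entry played at step $h$ of episode $k$. Cauchy–Schwarz gives, on every run,
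$$\sum_{k,h}e^k(z_h^k)^2\le36\,\iota^5H^3SAB.\tag{11}$$

**Step II: The gap at the initial state.** Fix a good episode $k$ and put $g_k=(\overline V_1^k-\underline V_1^k)(s_1)$. Let $\mathbb E^\sigma$ refer to a trajectory that always plays $\sigma$, and let $\Lambda$ be the sum of its risks. Telescoping (8) and (10) gives
$$g_k+\mathbb E^\sigma\Lambda\le\mathbb E^\sigma\sum_he^k(z_h)\le\mathbb E^\sigma\Big[\varepsilon+\Lambda+\frac{H\sum_he^k(z_h)^2}{4(\varepsilon+\Lambda)}\Big].$$
The second inequality uses Cauchy–Schwarz and the inequality of arithmetic and geometric means.

Both versions follow $\sigma$ along a trajectory whenever $R\ge\Lambda$, and this event has probability $\varepsilon/(\varepsilon+\Lambda)$. Cancelling $\mathbb E^\sigma\Lambda$ therefore gives
$$g_k\le\varepsilon+\frac H{4\varepsilon}\,\mathbb E\Big[\sum_he^k(z_h^k)^2\ \Big|\ \text{history before episode }k\Big].$$
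By (11),
$$\mathbb E\sum_{k\text{ good}}g_k\le\varepsilon K+9\iota^5H^4SAB/\varepsilon .$$

**Step III: The regret.** Suppose that, from some history at $(h,s)$, the risks of the states where $\sigma$ will be used sum to at most $x$ on every continuation. Backward induction with (9) shows that the best-response value against $\nu^k$ from that history is at most $\overline V_h^k(s)+x$. Symmetrically, $\mu^k$ guarantees at least $\underline V_h^k(s)-x$.

In a good episode, the duality gap is thus at most $g_k+2HR$ for the Markov version and $g_k+2R$ for the variant. We have $\mathbb ER=\varepsilon\ln(1+2H^2/\varepsilon)$. Episodes that are not good contribute at most $1$ to the expected regret.

Taking $\varepsilon=\sqrt{H^3SAB/K}$ for the Markov version and $\varepsilon=\sqrt{H^4SAB/K}$ for the variant proves both bounds. ∎

## E Supporting Lemma

We use Feige's inequality [6, Theorem 1]. If $X_1,\dots,X_m$ are independent and nonnegative with means at most $1$, then
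$$\Pr\Big[\sum_iX_i<\mathbb E\sum_iX_i+1\Big]\ge1/13.$$
The idea of combining it with batch means to obtain confidence bounds is taken from [4].

**Lemma E.1.** *Deal $N\ge0$ i.i.d. copies of a bounded nonnegative variable $X$ in turn into $\iota$ groups. Divide the sum of each group by its size plus one, and let $L$ be the smallest result. With probability at least $1-(12/13)^\iota-\iota e^{-\iota}$,*
$$0\le\mathbb EX-L\le3\iota\sqrt{\frac{\mathbb EX^2}{N+1}}.$$

*Proof.* Assume $\mathbb EX>0$, since the other case is trivial. By Feige's inequality applied to $X/\mathbb EX$, each group's result is at most $\mathbb EX$ with probability at least $1/13$. The groups are independent, so the left inequality fails with probability at most $(12/13)^\iota$.

For the right inequality, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in a Chernoff bound. A group of size $m$ then has sum at least $m\,\mathbb EX-\sqrt{2m\iota\,\mathbb EX^2}$, except with probability $e^{-\iota}$. Its result falls short of $\mathbb EX$ by at most
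$$(1+\sqrt{2\iota})\sqrt{\frac{\mathbb EX^2}{m+1}}.$$
Every group has $m+1\ge(N+1)/\iota$. A union bound over the groups completes the proof. ∎
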